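\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\title{Fractional Symmetries: an Exact Approximation Theory\\ for Lipschitz-Certified Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what weight-sharing networks can approximate when their Lipschitz constant is certified by the product of the spectral norms of their layers. Without weight sharing, such networks were recently shown to approximate every $1$-Lipschitz map. With weight sharing, the answer is governed by the polytope of \emph{fractional symmetries}, the doubly stochastic matrices that commute with the layers. A map can be approximated if and only if it does not increase the transport cost of any fractional symmetry. Hence an architecture is universal exactly when the vertices of its polytope are permutations. This holds for DeepSets, and it holds for message passing on a graph exactly when the graph is compact in the sense of Tinhofer. For graph networks of any fixed tensor order, the loss can be very large. We construct a $1$-Lipschitz message-passing network on $n$ nodes whose approximation needs a certified constant $\exp(\Omega(n/\log^2 n))$, and we show that the normalized nuclear norm needs $\Omega((n/\log n)^{1/4})$. Both bounds hold at every width and depth, and also for semidefinite certificates.
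\end{abstract}

\tableofcontents

\section{Introduction}
Networks with a guaranteed Lipschitz constant are used for certified robustness, for critics in generative modeling, and for stable learning on graphs \cite{MKKY18,ALG19,EMSS24}. The usual guarantee comes from bounding the spectral norm of each linear layer. On sets and graphs, the layers are also required to respect a symmetry of the data. The expressive power under either restriction alone is well understood:
\begin{enumerate}[(i)]
\item For norm constraints, universality was proved for the max norm in \cite{ALG19}, and the Euclidean case was left open there and in \cite{NGBU23}. It has now been settled. ReLU networks with unstructured weight matrices of spectral norm at most one are dense in the $1$-Lipschitz maps \cite{Gou26}, and so are GroupSort networks and certain residual networks \cite{MFS26}.
\item For symmetry constraints, unconstrained DeepSets are universal \cite{ZKR17,SL20}, and the power of graph networks is described by the Weisfeiler--Leman hierarchy \cite{XHLJ19,MRF19}.
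\end{enumerate}

These results leave a basic question. \emph{Can a certified equivariant network approximate every equivariant $1$-Lipschitz map, and if not, which maps can it approximate?} We know of no earlier answer, even for DeepSets. The results in (i) are about matrices without shared weights, and those in (ii) do not control norms.

In this paper, we answer the question for every architecture whose linear layers come from a matrix algebra that is closed under transposition and allows global pooling. An equivariant network respects the permutations that commute with its layers. A certified one must also respect every doubly stochastic matrix that commutes with them. We prove that there is no other obstruction. The expressive power of the architecture is therefore described by a linear program, and the price of the certificate is an integrality gap.

For sets, Birkhoff's theorem says that there is no gap. For graphs the gap can be nearly exponential, even for a target that the same architecture computes exactly with true Lipschitz constant one. Thus the Weisfeiler--Leman hierarchy does not predict what certified graph networks can do.

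\subsection{Contributions}
\begin{enumerate}[(1)]
\item We characterize the limits of certified equivariant networks, with no loss in the Lipschitz constant (Theorem~\ref{thm:main}), and give a necessary and sufficient condition for universality (Theorem~\ref{thm:univ}).
\item We show that certified DeepSets approximate every function that is $1$-Lipschitz in the $2$-Wasserstein distance, uniformly over all set sizes (Theorem~\ref{thm:sets}).
\item For graph networks of each fixed order, we prove a nearly exponential loss in the worst case (Theorem~\ref{thm:exp}) and a polynomial loss for a standard spectral statistic (Theorem~\ref{thm:spec}).
\end{enumerate}

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$. We write $I$ for the identity, $\one$ for the all-ones vector, and $J=\one\one^\top$. For vectors and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product. The operator norm is $\|\cdot\|_2$, and the largest absolute entry is $\|\cdot\|_\infty$. Row $i$ of $Z$ is $Z_i$, and $[Z,Z']$ concatenates columns. The ReLU is $\sigma(t)=\max\{t,0\}$, applied entrywise. A permutation $g$ has the matrix $P_g$ defined by $(P_gZ)_i=Z_{gi}$. Constants in $O_k(\cdot)$ and the constants $c_k>0$ depend only on $k$.

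\section{Discussions on Certified Equivariant Networks}
\subsection{Challenges in Combining the Two Constraints}
A common way to prove invariant universality is to encode the input by one round of pooling and then apply a universal dense network. This fails under a certificate. A linear DeepSets layer on $n\ge2$ elements has the form
\begin{equation}\label{eq:ds}
Z\mapsto (I-J/n)ZW_1+(J/n)ZW_0,
\end{equation}
and its operator norm is $\max\{\|W_0\|_2,\|W_1\|_2\}$. It mixes the elements only if $W_0\ne W_1$.

\begin{proposition}\label{prop:pool}
Let $f:\RR^n\to\RR$ be a pooled $\gamma$-certified DeepSets network (Section~\ref{sec:net}) with $r$ mixing layers. Then $|f(1,0,\dots,0)-f(0,\dots,0)|\le \gamma(2r+1)/\sqrt n$.
\end{proposition}

So even the $1$-Lipschitz function $\max_i x_i$ needs $\Omega(\sqrt n)$ rounds of pooling when $\gamma=1$. Another common method averages a dense network over the group. This keeps the Lipschitz constant, but its hidden layers are indexed by all $n!$ permutations, so the result is not a DeepSets network.

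\subsection{Comparisons with Earlier Work}
The closest results are \cite{Gou26,MFS26}. When there is no weight sharing, Theorem~\ref{thm:main} reduces to the theorem of \cite{Gou26}, and we claim no novelty in that case. Lipschitz approximation on measures is studied in \cite{FMS26} for attention-based models. For message passing, \cite{CJ22} bounds the Lipschitz constant in a transport metric on trees, and \cite{BLH23} identifies the topology that the networks induce, using a metric based on fractional isomorphisms. Our characterization concerns the Euclidean Lipschitz constant and identifies it exactly. Its easy direction is related to the decay of Dirichlet energy in the study of over-smoothing \cite{CW20}.

Fractional automorphisms and compactness go back to \cite{Tin86,God97}. Their higher-order versions are Sherali--Adams relaxations, whose feasibility is tied to the Weisfeiler--Leman hierarchy \cite{AM13}. We need the value of these relaxations, and not only their feasibility.

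Our proofs use several known ideas. We describe hidden units by their values on a finite sample and recover the weights by minimum-norm regression, as in \cite{FLYZ21}. Tracking a computation by its Gram matrix, and moving that matrix in small steps with the help of a reserve, are techniques from quantum query complexity \cite{BSS03,BY23}. Proposition~\ref{prop:pool} is an analogue of the lower bound for quantum search \cite{BBBV97}. Theorem~\ref{thm:exp} uses the parity gadgets of \cite{CFI92}, and is similar in spirit to coefficient lower bounds for Sherali--Adams proofs \cite{GHJ22}. Theorem~\ref{thm:spec} repairs an approximate solution by mixing in the uniform one, as in \cite{RS09}.

\section{Network Formulation and Fractional Symmetries}
\subsection{Certified Networks}\label{sec:net}
Let $\Omega$ be a finite index set, such as the elements of a set or the nodes of a graph. A signal with $c$ channels is a matrix $Z\in\RR^{\Omega\times c}$. An architecture is specified by the matrices that may act on the rows.

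\begin{assumption}[Mixing Algebra]\label{ass}
The linear space $\cA\subseteq\RR^{\Omega\times\Omega}$ contains $I$ and $J$, and is closed under products and transposition.
\end{assumption}

A \emph{network} is a finite composition of the following maps, with arbitrary numbers of channels.
\begin{enumerate}[(1)]
\item A \emph{linear layer} is $\cW(Z)=\sum_r A_rZW_r$, with $A_r\in\cA$ and arbitrary matrices $W_r$. Its operator norm with respect to the Frobenius norm is $\|\cW\|_2$.
\item A \emph{bias} is $Z\mapsto Z+B$, where the columns of $B$ lie in $\{A\one:A\in\cA\}$.
\item An \emph{activation} applies the same Euclidean $1$-Lipschitz map to every row.
\end{enumerate}
A network is \emph{$\gamma$-certified} if the product of the operator norms of its linear layers is at most $\gamma$. It is a \emph{ReLU network} if all its activations are $\sigma$. The \emph{pooled} version of a network $\Phi$ is $X\mapsto|\Omega|^{-1/2}\one^\top\Phi(X)$. We consider three examples.
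\begin{itemize}
\item \emph{DeepSets.} Here $\Omega=[n]$ and $\cA=\mathrm{span}\{I,J\}$, which gives \eqref{eq:ds}.
\item \emph{Message passing on a fixed undirected graph.} Here $\cA$ is generated by $I$, $J$ and the adjacency matrix. If the nodes are colored, we add the diagonal indicator matrix of each color. A layer is a graph filter with any number of hops and with global pooling.
\item \emph{Equivariant networks.} A finite group $G$ acts on $\Omega$, and $\cA=\cA_G$ consists of all matrices that commute with every $P_g$. If $G\subseteq S_n$ and $\Omega=\bigsqcup_{r=0}^k[n]^r$, we speak of an \emph{order-$k$ network for $G$}. Node signals are stored on $[n]$, matrices on $[n]^2$, and invariant outputs on the empty tuple. Unused input entries are zero. For $G=S_n$ these are the graph networks of \cite{MBSL19}.
\end{itemize}

\subsection{Fractional Symmetries}
\begin{definition}[Fractional Symmetry]
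A fractional symmetry of $\cA$ is a doubly stochastic matrix $S$ such that $SA=AS$ for all $A\in\cA$. We write $\cS$ for the polytope of these matrices, and $\mathcal G$ for the group of permutation matrices in $\cS$. For signals $X,X'$, let
\[
c_S(X,X')=\sum_{i,j\in\Omega}S_{ij}\|X_i-X'_j\|^2,
\qquad
\mathrm D(X,X')=\min_{S\in\cS}c_S(X,X')^{1/2}.
\]
\end{definition}

For $P\in\mathcal G$, we have $c_P(X,X')=\|X-PX'\|^2$. Thus $\mathrm D^2$ is a linear programming relaxation of the squared distance between orbits. For $\cA_G$ we will use the following construction. Let $\mu$ be a \emph{signed} measure on $G$ of total mass one. Then
\begin{equation}\label{eq:signed}
\mu\{g:gi=j\}\ge0\ \text{ for all } i,j\in\Omega
\quad\Longrightarrow\quad
S=\sum_g\mu(g)P_g\in\cS,
\end{equation}
because $S_{ij}=\mu\{g:gi=j\}$.

\section{Analysis of Approximation Power}
\subsection{Characterization of the Limits}
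\begin{theorem}[Limits of Certified Networks]\label{thm:main}
Under Assumption~\ref{ass}, let $\mathcal D\subset\RR^{\Omega\times d}$ be compact, $F:\mathcal D\to\RR^{\Omega\times m}$, and $\gamma>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item $F$ is a uniform limit on $\mathcal D$ of $\gamma$-certified ReLU networks.
\item $F$ is a uniform limit on $\mathcal D$ of $\gamma$-certified networks with arbitrary activations.
\item For all $X,X'\in\mathcal D$, possibly equal, and all $S\in\cS$,
\begin{equation}\label{eq:main}
c_S\big(F(X),F(X')\big)\le\gamma^2c_S(X,X').
\end{equation}
\end{enumerate}
\end{theorem}

For $S=I$, condition \eqref{eq:main} is the Lipschitz condition. For $S\in\mathcal G$ it adds equivariance. Any other vertex of $\cS$ gives a further constraint.

To prove that (c) implies (a), we record a hidden layer by the Gram matrix of its channels on a finite sample, averaged over the orthogonal elements of $\cA$. Linear layers can realize any decrease of this matrix in the semidefinite order. Biases and ReLUs can move it approximately in the directions of a polyhedral cone. By Farkas' lemma, \eqref{eq:main} places the direction from the inputs to the targets in that cone.

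\begin{corollary}[Invariant Functions]\label{cor:inv}
A function $f:\mathcal D\to\RR^{1\times m}$ is a uniform limit of pooled $\gamma$-certified networks if and only if $\|f(X)-f(X')\|\le\gamma\,\mathrm D(X,X')$ on $\mathcal D$, and ReLU networks then suffice. Moreover, $\mathrm D(X,X')$ is the supremum of $f(X)-f(X')$ over scalar pooled $1$-certified networks $f$.
\end{corollary}

So the best certified margin between two inputs, over all widths and depths, is given by a linear program with $|\Omega|^2$ variables.

\subsection{A Criterion for Universality}
\begin{theorem}[Universality]\label{thm:univ}
Under Assumption~\ref{ass}, the following are equivalent, where approximation is uniform on compact sets.
\begin{enumerate}[(a)]
\item $\cS$ is the convex hull of $\mathcal G$.
\item For all $d,m$, every $\mathcal G$-equivariant $1$-Lipschitz map $\RR^{\Omega\times d}\to\RR^{\Omega\times m}$ can be approximated by $1$-certified ReLU networks.
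\item For all $d$, every $\mathcal G$-invariant $1$-Lipschitz function $\RR^{\Omega\times d}\to\RR$ can be approximated by pooled $1$-certified networks.
\end{enumerate}
\end{theorem}

For DeepSets, $\cS$ consists of all doubly stochastic matrices, and (a) is Birkhoff's theorem. Hence \emph{certified DeepSets approximate every permutation-equivariant $1$-Lipschitz map}.

For message passing on an uncolored graph, $\mathcal G$ is the automorphism group, and (a) is the definition of a compact graph. Trees and cycles are compact \cite{Tin86}, and so is every graph that color refinement identifies \cite{AKRV17}. The Petersen graph is not \cite{EKP99}.

\subsection{Sets of All Sizes}
The weights in \eqref{eq:ds} do not depend on $n$, so a DeepSets network also acts on probability measures. Start from a random row vector $z\sim\nu$. Apply the linear layers as $z\mapsto(z-\EE z)W_1+(\EE z)W_0$, apply biases and activations to $z$, and output the final mean. We call this the \emph{mean output} at $\nu$. Let $\mathsf W_2$ denote the $2$-Wasserstein distance.

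\begin{theorem}[Wasserstein Universality]\label{thm:sets}
Let $\mathcal P$ be the set of probability measures on a compact subset of $\RR^d$. A function $f:\mathcal P\to\RR^{1\times m}$ is a uniform limit of mean outputs of $1$-certified ReLU DeepSets if and only if it is $1$-Lipschitz for $\mathsf W_2$.
\end{theorem}

\section{Analysis of Graph Networks}
A graph network may fail to approximate a target because it cannot distinguish two inputs at all. The targets below are different: the same architecture computes or approximates them with true Lipschitz constant one. The loss comes from the certificate alone.

\subsection{A Nearly Exponential Loss}
\begin{theorem}\label{thm:exp}
Fix $k\ge1$. For all large $n$, there are a node-colored graph on $[n]$, a signal $X\in\{0,1\}^n$, and nodes $u,v$ with the following properties.
\begin{enumerate}[(i)]
\item Some message-passing ReLU network $F:\RR^n\to\RR^n$ on this graph is $1$-Lipschitz and has $F(X)_u-F(X)_v=1/\sqrt2$.
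\item Every $\gamma$-certified order-$k$ network $\Phi$ for the automorphism group, with one output channel, satisfies
\[
|\Phi(X)_u-\Phi(X)_v|\le\gamma\exp(-c_kn/\log^2n).
\]
\end{enumerate}
\end{theorem}

Part (ii) covers message passing, since its layers commute with the automorphisms. It also covers order-$k$ networks for $S_n$ that receive the edges and colors as extra input channels. These channels are fixed by the automorphisms, so they act as biases.

\subsection{A Polynomial Loss for the Spectrum}
The next target is a standard statistic, and one of the hard inputs is a random graph. Encode a graph by its \emph{sign matrix}, which is $1$ on edges, $-1$ on non-edges, and $0$ on the diagonal. For a symmetric $n\times n$ matrix with eigenvalues $\lambda_i(X)$, let
\[
f_*(X)=\frac1{\sqrt n}\sum_{i=1}^n|\lambda_i(X)|.
\]
This normalized nuclear norm is invariant and $1$-Lipschitz, and it is at most $n$ on sign matrices.

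\begin{theorem}\label{thm:spec}
\leavevmode
\begin{enumerate}[(i)]
\item On the symmetric matrices with entries in $[-1,1]$, the function $f_*$ is a uniform limit of order-$3$ ReLU networks for $S_n$ that are $1$-Lipschitz on this set.
\item Fix $k\ge2$, and let $n\equiv1\pmod4$ be a large prime. If a $\gamma$-certified order-$k$ network for $S_n$ is within $n/20$ of $f_*$ on all sign matrices, then $\gamma\ge c_k(n/\log n)^{1/4}$.
\end{enumerate}
\end{theorem}

\subsection{Semidefinite Certificates}
One may hope to avoid these losses with the sharper LipSDP certificate \cite{FRH19,RWM20}. Take $\cA=\cA_G$, stack all hidden channels into one signal $Z$, and write the network as
\[
Z=\phi(H),\qquad H=\cW_0X+\cW_1Z+B,\qquad \Phi(X)=\cW_2X+\cW_3Z+B'.
\]
Here the linear layers have arbitrary norms, $\phi$ acts entrywise with slopes in $[0,1]$, and $Z$ is assumed to be determined by $X$. This form allows skip connections and implicit layers. LipSDP certifies the bound $\gamma$ if there is a matrix $\Lambda$, with one nonnegative entry per neuron, such that
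\[
q(\Xi,\Theta):=\gamma^2\|\Xi\|^2-\|\cW_2\Xi+\cW_3\Theta\|^2-2\langle\Lambda\circ\Theta,\ \cW_0\Xi+\cW_1\Theta-\Theta\rangle\ge0
\]
for all $\Xi,\Theta$, where $\circ$ is the entrywise product.

\begin{proposition}\label{prop:sdp}
If LipSDP certifies the bound $\gamma$, then $\Phi$ satisfies \eqref{eq:main}. Consequently, Theorems~\ref{thm:exp}(ii) and \ref{thm:spec}(ii) also hold for this certificate.
\end{proposition}

\section{Conclusions and Future Directions}
Certified equivariant networks approximate exactly the maps that respect all fractional symmetries. This gives universality on sets and large losses on graphs. Several questions remain.
\begin{enumerate}[(A)]
\item Our positive results give no bounds on width or depth. Proposition~\ref{prop:pool} shows that symmetry can force many layers, and the optimal number is unknown.
\item Assumption~\ref{ass} does not cover attention or rotation-equivariant vector channels. What replaces $\cS$ for these layers?
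\item We do not know whether the exponent $1/4$ in Theorem~\ref{thm:spec} is sharp, or which additional certified layers would remove such losses at a reasonable cost.
\end{enumerate}

\begin{thebibliography}{MKKY18}\small
\bibitem[AGZ10]{AGZ10} G. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge, 2010.
\bibitem[AKRV17]{AKRV17} V. Arvind, J. K\"obler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. \emph{Computational Complexity}, 2017.
\bibitem[ALG19]{ALG19} C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem[AM13]{AM13} A. Atserias, E. Maneva. Sherali--Adams relaxations and indistinguishability in counting logics. \emph{SIAM J. Comput.}, 2013.
\bibitem[BBBV97]{BBBV97} C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 1997.
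\bibitem[BLH+23]{BLH23} J. B\"oker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. \emph{NeurIPS}, 2023.
\bibitem[BSS03]{BSS03} H. Barnum, M. Saks, M. Szegedy. Quantum query complexity and semi-definite programming. \emph{CCC}, 2003.
\bibitem[BY23]{BY23} A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem[CFI92]{CFI92} J.-Y. Cai, M. F\"urer, N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
\bibitem[CJ22]{CJ22} C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. \emph{NeurIPS}, 2022.
\bibitem[CW20]{CW20} C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
\bibitem[EKP99]{EKP99} S. Evdokimov, M. Karpinski, I. Ponomarenko. Compact cellular algebras and permutation groups. \emph{Discrete Math.}, 1999.
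\bibitem[EMSS24]{EMSS24} M. Eliasof, D. Murari, F. Sherry, C.-B. Sch\"onlieb. Resilient graph neural networks: a coupled dynamical systems approach. \emph{ECAI}, 2024.
\bibitem[FLYZ21]{FLYZ21} C. Fang, J. D. Lee, P. Yang, T. Zhang. Modeling from features: a mean-field framework for over-parameterized deep neural networks. \emph{COLT}, 2021.
\bibitem[FMS26]{FMS26} T. Furuya, D. Murari, C.-B. Sch\"onlieb. Approximation theory for Lipschitz continuous transformers. arXiv preprint, 2026.
\bibitem[FRH+19]{FRH19} M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. \emph{NeurIPS}, 2019.
\bibitem[GHJ+22]{GHJ22} M. G\"o\"os, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. Separations in proof complexity and TFNP. \emph{FOCS}, 2022.
\bibitem[God97]{God97} C. Godsil. Compact graphs and equitable partitions. \emph{Linear Algebra Appl.}, 1997.
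\bibitem[Gou26]{Gou26} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
\bibitem[LN97]{LN97} R. Lidl, H. Niederreiter. \emph{Finite Fields}. Cambridge, 1997.
\bibitem[MBSL19]{MBSL19} H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. \emph{ICLR}, 2019.
\bibitem[MFS26]{MFS26} D. Murari, T. Furuya, C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem[MKKY18]{MKKY18} T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. \emph{ICLR}, 2018.
\bibitem[MRF+19]{MRF19} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem[NGBU23]{NGBU23} S. Neumayer, A. Goujon, P. Bohra, M. Unser. Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM J. Math. Data Sci.}, 2023.
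\bibitem[RS09]{RS09} P. Raghavendra, D. Steurer. Integrality gaps for strong SDP relaxations of unique games. \emph{FOCS}, 2009.
\bibitem[RWM20]{RWM20} M. Revay, R. Wang, I. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.
\bibitem[SL20]{SL20} N. Segol, Y. Lipman. On universal equivariant set networks. \emph{ICLR}, 2020.
\bibitem[Tin86]{Tin86} G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. \emph{Computing}, 1986.
\bibitem[XHLJ19]{XHLJ19} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\bibitem[ZKR+17]{ZKR17} M. Zaheer et al. Deep sets. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Proofs of Theorems \ref{thm:main} -- \ref{thm:sets}}
\subsection{Proof of Theorem \ref{thm:main}}
Clearly (a) implies (b).

\paragraph{(b) implies (c).} Let $S\in\cS$. Then $S^\top\in\cS$ and $\|S\|_2\le1$. The matrix $S_\perp=(I-S^\top S)^{1/2}$ is a polynomial in $S^\top S$, so it commutes with $\cA$. We have
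\begin{equation}\label{eq:sos}
c_S(Z,Z')=\|Z\|^2+\|Z'\|^2-2\langle Z,SZ'\rangle=\|Z-SZ'\|^2+\|S_\perp Z'\|^2.
\end{equation}
A linear layer $\cW$ commutes with multiplication by $S$ and $S_\perp$, so it multiplies $c_S$ by at most $\|\cW\|_2^2$. Since $SA\one=AS\one=A\one$, a bias satisfies $SB=B$. Likewise $S^\top B=B$, so $S_\perp B=0$, and a bias leaves $c_S$ unchanged. An activation does not increase $c_S$, because $S$ is nonnegative. Thus \eqref{eq:main} holds for $\gamma$-certified networks, and it passes to limits.

\paragraph{(c) implies (a).} By rescaling the output, assume $\gamma=1$. Fix $X^1,\dots,X^N\in\mathcal D$ and let $Y^a=F(X^a)$. Stack these signals into matrices $X$ and $Y$ with rows indexed by $[N]\times\Omega$. A \emph{feature} is a vector in $\RR^{[N]\times\Omega}$, that is, the values of one channel on the sample. Each $A\in\cA$ acts on features as $I_N\otimes A$.

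For matrices of features, write $Z\to Z'$ if $Z'$ is obtained from $Z$ by finitely many of the following moves: applying a linear layer of norm at most one, adding a bias, or applying $\sigma$ to some of the columns. In this case a $1$-certified ReLU network maps $Z$ to $Z'$. Indeed, a column passes unchanged through $\sigma$ if we add a large constant before and subtract it afterwards. Note that $Z\to Z'$ implies
\begin{equation}\label{eq:parallel}
[Z'',tZ]\to[Z'',tZ']\qquad\text{for all } Z'' \text{ and all } t>0.
\end{equation}

Let $\mathcal C$ be the set of matrices on $[N]\times\Omega$ that commute with $\cA$. Let $\Pi$ be the averaging projection onto $\mathcal C$ from Lemma~\ref{lem:avg}, and define the averaged Gram matrix
\[
K(Z)=\Pi(ZZ^\top).
\]
Let $V$ be the set of features $v$ such that $X\to tv$ for some $t>0$. We need three lemmas.

\begin{lemma}\label{lem:reg}
If $K(Z')\preceq K(Z)$, then $Z\to Z'$.
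\end{lemma}

\begin{lemma}\label{lem:reserve}
The set $V$ is the space of features that are constant on the cells of a partition of $[N]\times\Omega$. It contains the columns of $X$, and its orthogonal projection $P_V$ lies in $\mathcal C$. For every $\varepsilon\in(0,1)$, there are $\kappa>0$ and $Z$ with $X\to Z$ and $K(Z)\succeq(1-\varepsilon)K(X)+\kappa P_V$.
\end{lemma}

Let $e_1,\dots,e_p$ be the indicators of the cells, scaled to unit norm.

\begin{lemma}\label{lem:dual}
Under (c), there are numbers $\lambda_{ab}\ge0$ and a feature $v\in V$ such that
\[
K(Y)-K(X)=\Pi\Big(\sum_{1\le a<b\le p}\lambda_{ab}(e_ae_b^\top+e_be_a^\top)+v\one^\top+\one v^\top\Big).
\]
\end{lemma}

Fix $\varepsilon\in(0,1)$, and take $\kappa$ from Lemma~\ref{lem:reserve}. We realize each term of Lemma~\ref{lem:dual} by one channel. A bias maps $u=v-\one/2$ to $u'=v+\one/2$, and $u'u'^\top-uu^\top=v\one^\top+\one v^\top$. For $\eta>0$, the ReLU maps $u=(\lambda_{ab}/\eta)e_a-\eta e_b$ to $u'=(\lambda_{ab}/\eta)e_a$, and
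\[
u'u'^\top-uu^\top=\lambda_{ab}(e_ae_b^\top+e_be_a^\top)-\eta^2e_be_b^\top.
\]
Collect the features $u$ into a matrix $H$, and the features $u'$ into $H'$. Then $H\to H'$. Since $\sum_{a<b}e_be_b^\top\preceq pP_V$, choosing $p\eta^2\le\kappa/2$ gives
\begin{equation}\label{eq:step}
K(H')-K(H)\succeq K(Y)-K(X)-\tfrac\kappa2P_V.
\end{equation}
The columns of $H$ lie in $V$, so $K(H)\preceq\|H\|_2^2P_V$. Choose an integer $T\ge1$ with $K(H)/T\preceq\frac\kappa2P_V$, and let $\tau=(1-\varepsilon)/T$. For $s\in[0,1]$, define
\[
K_s=(1-\varepsilon)\big((1-s)K(X)+sK(Y)\big)+\kappa(1-s/2)P_V.
\]
Suppose that $K(Z)\succeq K_s$, where $s\le1-1/T$. The matrix $R=K_s-\tau K(H)$ is positive semidefinite and lies in $\mathcal C$. Thus $K([R^{1/2},\sqrt\tau H])=K_s$. By Lemma~\ref{lem:reg} and \eqref{eq:parallel},
\[
Z\to[R^{1/2},\sqrt\tau H]\to[R^{1/2},\sqrt\tau H']=:Z'.
\]
By \eqref{eq:step}, we have $K(Z')=K_s+\tau(K(H')-K(H))\succeq K_{s+1/T}$.

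Lemma~\ref{lem:reserve} starts this iteration at $s=0$. After $T$ steps, the averaged Gram matrix dominates $(1-\varepsilon)K(Y)$. One more use of Lemma~\ref{lem:reg} gives $X\to\sqrt{1-\varepsilon}\,Y$.

Finally, take the sample to be an $\varepsilon$-net of $\mathcal D$. The resulting network is $1$-Lipschitz, and so is $F$, by \eqref{eq:main} with $S=I$. Their distance on $\mathcal D$ is therefore at most $2\varepsilon+\varepsilon\max_{\mathcal D}\|F\|$. Letting $\varepsilon\to0$ proves (a). \qed

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
Let $F=|\Omega|^{-1/2}\one f$. Then $c_S(F(X),F(X'))=\|f(X)-f(X')\|^2$ for every $S\in\cS$. If $\Phi$ approximates $F$, then its pooled version approximates $f$. Conversely, if the pooled version of $\Phi$ approximates $f$, then $(J/|\Omega|)\Phi$ approximates $F$ and has the same certificate. So the first claim follows from Theorem~\ref{thm:main}. For the second, apply the first to $\mathcal D=\{X,X'\}$, noting that $\mathrm D$ is symmetric because $\cS$ is closed under transposition.
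\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}
Assume (a), and let $F$ be equivariant and $1$-Lipschitz. For $P\in\mathcal G$,
\[
c_P(F(X),F(X'))=\|F(X)-F(PX')\|^2\le c_P(X,X').
\]
Both sides of \eqref{eq:main} are linear in $S$, so \eqref{eq:main} holds on $\cS$. Theorem~\ref{thm:main} gives (b). Applying (b) to $|\Omega|^{-1/2}\one f$ gives (c).

If (a) fails, there are $S\in\cS$ and a matrix $M$ with $\langle M,S\rangle>\max_{P\in\mathcal G}\langle M,P\rangle$. Take $d=|\Omega|$ and $f(X)=\min_{P\in\mathcal G}\|X-P\|$. This function is invariant and $1$-Lipschitz, and $f(I)=0$. By \eqref{eq:sos},
\[
\mathrm D(M,I)^2\le\|M\|^2+|\Omega|-2\langle M,S\rangle<f(M)^2.
\]
Hence (c) fails by Corollary~\ref{cor:inv}. \qed

\subsection{Proof of Theorem \ref{thm:sets}}
Centered and constant random vectors are orthogonal in $L^2$. So a layer acts on $L^2$ with norm at most $\max\{\|W_0\|_2,\|W_1\|_2\}$. Applying a $1$-certified network to an optimally coupled pair shows that its mean output is $1$-Lipschitz for $\mathsf W_2$. This proves necessity.

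For sufficiency, choose $n\ge2$ such that the empirical measures $\nu_X$ of $n$ points form an $\varepsilon$-net of $\mathcal P$. This is possible by moving the mass to a finite net and rounding the weights. Let $F(X)=\one f(\nu_X)$. For doubly stochastic $S$, the matrix $S/n$ is a coupling of $\nu_X$ and $\nu_{X'}$. Hence
\[
c_S(F(X),F(X'))\le n\,\mathsf W_2(\nu_X,\nu_{X'})^2\le c_S(X,X').
\]
By Theorem~\ref{thm:main}, the mean output of some $1$-certified ReLU network is within $\varepsilon$ of $f$ at every $\nu_X$. It is then within $3\varepsilon$ of $f$ on $\mathcal P$. \qed

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By Lemma~\ref{lem:avg}, write $\Pi(M)=\sum_{r=1}^q\pi_rU_rMU_r^\top$, with orthogonal $U_r\in\cA$ and a probability vector $\pi$. The linear layer
\[
\mathcal E(Z)=[\sqrt{\pi_1}\,U_1Z,\dots,\sqrt{\pi_q}\,U_qZ]
\]
is an isometry. Its adjoint $\mathcal E^*$ is a linear layer of norm one, and $\mathcal E^*\mathcal E$ is the identity. Put $E=\mathcal E(Z)$ and $E'=\mathcal E(Z')$. Then $E'E'^\top=K(Z')\preceq K(Z)=EE^\top$, so the columns of $E'$ lie in the range of $E$. With $E^+$ the pseudoinverse, the minimum-norm solution $W=E^+E'$ of $EW=E'$ satisfies
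\[
WW^\top\preceq E^+EE^\top(E^+)^\top=E^+E\preceq I.
\]
Therefore $Z\to E\to EW\to\mathcal E^*(EW)=Z'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Splitting $X$ into scaled copies is an isometry when the squared scales sum to one. By \eqref{eq:parallel}, for any $v_1,\dots,v_q\in V$ there are $t_a>0$ such that
\begin{equation}\label{eq:split}
X\to[\sqrt{1-\varepsilon}\,X,\ t_1v_1,\dots,t_qv_q].
\end{equation}
It follows that $V$ is a linear space. By its definition, it contains $\one$ and the columns of $X$, and it is closed under $\cA$ and under $\sigma$.

Put two indices in the same cell if every feature in $V$ agrees on them. A generic $v\in V$ takes distinct values on distinct cells. The indicator of each cell is a continuous piecewise linear function of this $v$, so it lies in $V$. This identifies $V$. Since $V$ is invariant under $\cA$, and $\cA$ is closed under transposition, we have $P_V\in\mathcal C$. Finally, apply \eqref{eq:split} to $e_1,\dots,e_p$, and take $\kappa=\min_at_a^2$.
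\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Call a symmetric $Q\in\mathcal C$ a \emph{commuting Laplacian} if $Q\one=0$ and its off-diagonal entries are nonpositive. We first show that every such $Q$ satisfies
\begin{equation}\label{eq:energy}
\langle Q,YY^\top\rangle\le\langle Q,XX^\top\rangle.
\end{equation}
For large $t$, the matrix $tI-Q$ is nonnegative. Each of its $\Omega\times\Omega$ blocks commutes with $\cA$. In particular it commutes with $J$, so its row and column sums are all equal. Thus block $(a,b)$ equals $t_{ab}S^{ab}$, with $t_{ab}\ge0$ and $S^{ab}\in\cS$. For any stacked signal $Z$, with $x,y$ ranging over $[N]\times\Omega$,
\[
\langle Q,ZZ^\top\rangle=\frac12\sum_{x,y}(tI-Q)_{xy}\|Z_x-Z_y\|^2=\frac12\sum_{a,b\in[N]}t_{ab}\,c_{S^{ab}}(Z^a,Z^b).
\]
So (c) gives \eqref{eq:energy}. The matrix $I-P_V$ is a commuting Laplacian that annihilates $X$. By \eqref{eq:energy}, it also annihilates $Y$.

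Consider the space of symmetric $M\in\mathcal C$ with $M=P_VMP_V$. It contains $K(Y)-K(X)$. The right-hand sides allowed in the lemma form a finitely generated cone in this space. If the lemma fails, Farkas' lemma gives a matrix $Q$ in the space such that
\[
\langle Q,YY^\top-XX^\top\rangle>0,\qquad e_a^\top Qe_b\le0\quad(a\ne b),\qquad v^\top Q\one=0\quad(v\in V).
\]
Here we used $\langle Q,\Pi(M)\rangle=\langle Q,M\rangle$. Since $Q=P_VQP_V$, we get $Q\one=0$, and the entries of $Q$ between different cells are nonpositive.

The off-diagonal entries of $I-P_V$ are negative within a cell and zero between cells. So $Q+t(I-P_V)$ is a commuting Laplacian for large $t$. It has the same inner products with $XX^\top$ and $YY^\top$ as $Q$ has, which contradicts \eqref{eq:energy}.
\end{proof}

\section{Proofs of Theorems \ref{thm:exp} and \ref{thm:spec}}
\subsection{Proof of Theorem \ref{thm:exp}}
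We build a deep parity circuit, together with a fractional symmetry that almost never flips its input bits but flips its output bit with probability $1/2$. Let
\[
\ell=2k,\qquad w=\lceil(4\ell+2)\log_2n\rceil,\qquad M=\Big\lfloor\frac{n}{6(\ell+1)w^2}\Big\rfloor,\qquad L=(\ell+1)M.
\]
Let $E_0,\dots,E_L$ be ordered bases of $\FF_2^w$. For $t\in[L]$, expand each vector of $E_t$ in the basis $E_{t-1}$. Let $\mathcal B_t$ consist of $E_{t-1}$ and all nonzero partial sums of these expansions. Then $E_t\subseteq\mathcal B_t$ and $|\mathcal B_t|\le w^2$. A \emph{term of level $t$} is a vector of $\mathcal B_t$, tagged with $t$.

\begin{lemma}\label{lem:generic}
The bases can be chosen so that, for every $t\in[L]$, no nonzero vector is both a sum of at most $2\ell$ terms of levels below $t$ and a sum of at most $2\ell$ terms of levels above $t$.
\end{lemma}

\paragraph{The graph.} Fix such bases, and list the vectors of $\mathcal B=\bigcup_t\mathcal B_t$ in order of first appearance. For each $\alpha\in\mathcal B\setminus E_0$, fix a decomposition $\alpha=\alpha'+\alpha''$ into two earlier vectors. Create two \emph{wire nodes} $(\alpha,b)$ for each $\alpha\in\mathcal B$, and four \emph{gate nodes} $(\alpha;b',b'')$ for each $\alpha\in\mathcal B\setminus E_0$, where $b,b',b''\in\FF_2$. Join $(\alpha;b',b'')$ to $(\alpha',b')$, $(\alpha'',b'')$ and $(\alpha,b'+b'')$. Color each node by its type and its vector $\alpha$. There are at most $6Lw^2\le n$ nodes, and we pad with isolated nodes of new colors.

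Each $s\in\FF_2^w$ acts as an automorphism. It adds $\langle\alpha,s\rangle$ to the bit of a wire node, and adds $(\langle\alpha',s\rangle,\langle\alpha'',s\rangle)$ to the bits of a gate node. Let $X$ be the indicator of $\{(\alpha,0):\alpha\in E_0\}$. Fix $\alpha_*\in E_L$, and let $u=(\alpha_*,0)$ and $v=(\alpha_*,1)$.

\paragraph{Proof of (i).} Let $z$ equal the input signal on the wire nodes of $E_0$, and define recursively
\[
z(\alpha;b',b'')=\min\{z(\alpha',b'),z(\alpha'',b'')\},\qquad z(\alpha,b)=\max_{b'+b''=b}z(\alpha;b',b'').
\]
Both steps are ReLU message passing. The arguments $x,y$ of the minimum come from neighbors of different colors, and $\min\{x,y\}=x-\sigma(x-y)$. For the maximum, the wire node collects $x+y$ and returns it to its two gate nodes. These compute $\sigma(x-y)$ and $\sigma(y-x)$, and the wire node forms $\frac12(x+y+\sigma(x-y)+\sigma(y-x))$. Stored values pass through activations as $x=\sigma(x)-\sigma(-x)$.

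Let $F$ output $z/\sqrt2$ at $u$ and $v$, and zero elsewhere. Each value of $z$ is $1$-Lipschitz in the max norm of the input, so $F$ is $1$-Lipschitz in the Euclidean norm. On the input $X$, induction gives $z(\alpha,0)=1$ and $z(\alpha,1)=0$. This proves (i).

\paragraph{Proof of (ii).} Divide the levels into consecutive \emph{windows} $1,\dots,M$, each of $\ell+1$ levels. A \emph{representation} of $\alpha\in\FF_2^w$ is a list of terms with sum $\alpha$. For $\alpha\ne0$, let $h(\alpha)$ be the least $r$ such that some shortest representation of $\alpha$ uses only windows $1,\dots,r$. Let $h(0)=0$.

Clearly $h=1$ on $E_0$. A shortest representation of $\alpha_*$ is a single term, whose level is at least $L-1$ by Lemma~\ref{lem:generic}. Hence $h(\alpha_*)=M$.

Let $\theta=2^{-\ell}/(6\ell)$. Define a signed measure $\mu$ on $\FF_2^w$ by prescribing its Fourier coefficients $\hat\mu(\alpha)=\sum_s\mu(s)(-1)^{\langle\alpha,s\rangle}$:
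\[
\hat\mu(0)=1,\qquad\hat\mu(\alpha)=1-(1-\theta)^{M-h(\alpha)}\quad(\alpha\ne0).
\]

\begin{lemma}\label{lem:positive}
Let $U$ be the span of at most $\ell$ terms, and let $\xi:U\to\FF_2$ be linear. Then
\[
\mu\{s:\langle\alpha,s\rangle=\xi(\alpha)\text{ for all }\alpha\in U\}\ge0.
\]
\end{lemma}

The image of a node under $s$ is determined by at most two values $\langle\alpha,s\rangle$ with $\alpha\in\mathcal B$, and it determines them. So, for tuples $\bi,\bj$ of at most $k$ nodes, the event $\{s\bi=\bj\}$ is empty or has the form in Lemma~\ref{lem:positive}. By \eqref{eq:signed}, $S=\sum_s\mu(s)P_s$ is a fractional symmetry of the order-$k$ architecture. Its two entries between $(\alpha,0)$ and $(\alpha,1)$ equal
\[
\tfrac12(1-\hat\mu(\alpha))=\tfrac12(1-\theta)^{M-h(\alpha)}.
\]
In particular, $S_{uv}=S_{vu}=1/2$. Applying \eqref{eq:main} with $X'=X$ gives
\[
|\Phi(X)_u-\Phi(X)_v|^2\le c_S(\Phi(X),\Phi(X))\le\gamma^2c_S(X,X)=\gamma^2w(1-\theta)^{M-1}.
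\]
For fixed $k$, we have $w=O_k(\log n)$, and $M$ is of order $n/\log^2n$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:spec}}
\paragraph{Proof of (i).} On the given set, all eigenvalues lie in $[-n,n]$. There are polynomials $p$ with $|p'|\le1$ that approximate $|t|$ uniformly on this interval: approximate the derivative of $\sqrt{t^2+\varepsilon^2}$ and integrate. The function $f_p(X)=n^{-1/2}\operatorname{tr}p(X)$ then approximates $f_*$. Its gradient $n^{-1/2}p'(X)$ has norm at most one, so $f_p$ is $1$-Lipschitz on this convex set.

Since $(AB)_{ij}=\frac14\sum_l\big((A_{il}+B_{lj})^2-(A_{il}-B_{lj})^2\big)$, the function $f_p$ is a composition of order-$3$ linear layers, biases, and entrywise squares of some channels. Replace each square by its piecewise linear interpolant $\psi$ of mesh $\delta$ on a large interval. This gives a ReLU network.

On that interval, $\psi(t)-t^2$ has supremum and Lipschitz constant $O(\delta)$. If an entry $g$ is computed with error $e$, then its square is computed with error
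\[
\big(\psi(g+e)-(g+e)^2\big)+2ge+e^2.
\]
By induction, all errors have supremum and Lipschitz constant $O(\delta)$, for fixed $n$ and $p$. Dividing the output by $1+O(\delta)$ proves (i).

\paragraph{Proof of (ii).} Let $\delta=k\sqrt{2\log n/n}$. Call a sign matrix $X$ \emph{balanced} if
\[
\Big|\sum_{v\in[n]}\prod_{i\in T}X_{iv}\Big|\le\delta n\qquad\text{for all }T\subseteq[n]\text{ with }1\le|T|\le k-1.
\]
Let $X_{ij}=\chi(i-j)$ be the Paley matrix, where $\chi$ is the quadratic character modulo $n$. It is balanced by Weil's bound. Since $X^2=nI-J$, we have $f_*(X)=n-1$.

A uniformly random sign matrix is balanced with probability at least $1-2n^{k-1-k^2}$, by Hoeffding's inequality and a union bound. By the semicircle law, its value of $f_*/n$ tends in probability to $8/(3\pi)<0.85$. So, for large $n$, we can fix a balanced $X'$ with $f_*(X')\le0.85n$. We will show that $\mathrm D(X,X')=O_k(\sqrt\delta\,n)$.

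Let $\Gamma$ be the set of $k$-tuples with distinct entries. Let $\cA_\Gamma$ be the algebra of $\Gamma\times\Gamma$ matrices that commute with the action of $S_n$. Define the nonnegative matrix
\[
R_{\bi\bj}=\prod_{1\le a<b\le k}\big(1+X_{i_ai_b}X'_{j_aj_b}\big),\qquad\bi,\bj\in\Gamma.
\]
It vanishes unless $\bi\mapsto\bj$ is a partial isomorphism.

\begin{lemma}\label{lem:almost}
The average entry of $R$ is $1+O_k(\delta)$. Moreover, there is $\eta=O_k(\delta)$ such that $\|URU^\top-R\|_\infty\le\eta$ for every orthogonal $U\in\cA_\Gamma$.
\end{lemma}

Let $\Pi$ be the projection of Lemma~\ref{lem:avg} for $\cA_\Gamma$, and put $R'=\Pi(R)+\eta J$. Then $R\le R'\le R+2\eta J$ entrywise. Since $S_n$ is transitive on $\Gamma$, the matrix $J$ is a multiple of $\sum_gP_g$. So $R'$ commutes with $\cA_\Gamma$, and by the double commutant theorem it is a linear combination of the $P_g$.

Write $R'=s\sum_g\mu(g)P_g$, where $\mu$ has total mass one and $s$ is the common row sum of $R'$. For large $n$, Lemma~\ref{lem:almost} gives $s\ge|\Gamma|/2$. For $\bi,\bj\in\Gamma$, we have $\mu\{g:g\bi=\bj\}=R'_{\bi\bj}/s\ge0$. The corresponding event for any tuples of length at most $k$ is a disjoint union, possibly empty, of such events. Hence $\mu$ defines a fractional symmetry $S$ of the order-$k$ architecture by \eqref{eq:signed}.

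Since $R_{\bi\bj}=0$ whenever $X_{i_1i_2}\ne X'_{j_1j_2}$,
\[
c_S(X,X')=\frac{n(n-1)}{|\Gamma|}\sum_{\bi,\bj\in\Gamma}\frac{R'_{\bi\bj}}s\,(X_{i_1i_2}-X'_{j_1j_2})^2\le16\eta n^2.
\]
The diagonal entry of $S$ at the empty tuple is one. By \eqref{eq:main}, the outputs of the network on $X$ and $X'$ differ by at most $4\gamma\sqrt\eta\,n$. By the accuracy assumption, they differ by at least $0.05n-1$. Therefore $\gamma\ge c_k(n/\log n)^{1/4}$. \qed

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Choose the ordered bases independently and uniformly. Fix $t$, and let $\Sigma^-$ and $\Sigma^+$ be the sets of sums below and above $t$. Each has at most $(Lw^2+1)^{2\ell}\le n^{2\ell}$ elements. The set $\Sigma^-$ depends only on $E_0,\dots,E_{t-1}$, and $\Sigma^+$ only on $E_t,\dots,E_L$, so they are independent.

The law of $\Sigma^+$ is invariant under invertible linear maps. Hence it contains any given nonzero vector with probability at most $n^{2\ell}/(2^w-1)$. By a union bound over $t$ and $\Sigma^-$, the failure probability is at most $n^{4\ell+1}/(2^w-1)<1$.
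\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Fix a list $T$ of at most $\ell$ terms that spans $U$. Call a window \emph{free} if it contains no term of $T$. For a free window $r$, let $U^-$ and $U^+$ be the spans of the terms of $T$ below and above it. We claim that, for $\alpha^\pm\in U^\pm$,
\begin{equation}\label{eq:height}
h(\alpha^-+\alpha^+)=\max\{h(\alpha^-),h(\alpha^+)\},\qquad h(\alpha^-)\le r,\qquad h(\alpha^+)\ge r\ \text{ if }\alpha^+\ne0.
\end{equation}

A shortest representation of $\alpha^-+\alpha^+$ has at most $\ell$ terms, so it misses some level $t$ of window $r$. Let $\beta^-$ and $\beta^+$ be the sums of its terms below and above $t$. Then $\alpha^-+\beta^-=\alpha^++\beta^+$, and Lemma~\ref{lem:generic} gives $\beta^\pm=\alpha^\pm$. Both parts must themselves be shortest. Thus the shortest representations of $\alpha^-+\alpha^+$ are exactly the concatenations of shortest representations of $\alpha^-$ and $\alpha^+$. This proves the first assertion. If $\alpha^+=0$, the part above $t$ is empty, which proves the second. If $\alpha^-=0$, the part below $t$ is empty, which proves the third.

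Let $q_0=(1-\theta)^{M-1}$, and let $q_r=\theta(1-\theta)^{M-1-r}$ for $1\le r<M$. The partial sums are $Q_r=q_0+\dots+q_r=(1-\theta)^{M-1-r}$. Hence $\hat\mu(\alpha)=\sum_{h(\alpha)\le r<M}q_r$ for all $\alpha$. By Fourier inversion, the measure in the lemma equals
\[
\sum_{r=0}^{M-1}q_rm_r,\qquad\text{where}\quad m_r=\frac1{|U|}\sum_{\alpha\in U:\ h(\alpha)\le r}(-1)^{\xi(\alpha)}\in[-1,1].
\]
This is nonnegative if $\xi=0$. Otherwise, let $\rho$ be the lowest window that contains a term $\beta$ of $T$ with $\xi(\beta)=1$. We bound $m_r$ in three cases.
\begin{itemize}
\item For $r=0$, we have $m_0=1/|U|\ge2^{-\ell}$.
\item Suppose $r\ge\rho+\ell$. One of the windows $\rho+1,\dots,\rho+\ell$ is free. By \eqref{eq:height} for that window, the condition $h(\alpha)\le r$ is unchanged when we add $\beta$ to $\alpha$. This addition reverses the sign, so $m_r=0$.
\item Suppose $1\le r<\rho$, and windows $r$ and $r+1$ are free. By \eqref{eq:height} for both windows, $\{\alpha\in U:h(\alpha)\le r\}=U^-$. Since $\xi$ vanishes on $U^-$, we have $m_r\ge2^{-\ell}$.
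\end{itemize}
Let $r_*=\min\{\rho+\ell-1,M-1\}$. At most $3\ell$ indices fall under none of these cases. They lie in $[1,r_*]$, so each has $q_r\le\theta Q_{r_*}$. Therefore
\[
\sum_rq_rm_r\ge2^{-\ell}Q_{r_*}-2\cdot3\ell\,\theta Q_{r_*}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:almost}]
Assume $n>2k$. The orbit of a pair $(\bi,\bj)\in\Gamma^2$ is determined by the partial matching $\tau=\{(a,b):i_a=j_b\}$. Let $A_\tau$ be the indicator matrix of this orbit, scaled to be doubly stochastic. These $O_k(1)$ matrices form a basis of $\cA_\Gamma$.

We first show that $R$ almost commutes with this basis. The entry $(A_\tau R)_{\bi\bj}$ is the average of $R_{\bi'\bj}$ over a random tuple $\bi'$. Here $i'_b=i_a$ for $(a,b)\in\tau$, and the remaining coordinates are uniform, distinct, and outside $\bi$. Expand the product that defines $R_{\bi'\bj}$. If a monomial involves one of the remaining coordinates, average over that coordinate first. Since $X$ is balanced, the result is at most $(\delta n+2k)/(n-2k)=O_k(\delta)$ in absolute value. The other monomials sum to
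\[
\prod_{\{(a,b),(a',b')\}}\big(1+X_{i_ai_{a'}}X'_{j_bj_{b'}}\big),
\]
where the product is over the two-element subsets of $\tau$. Since $X'$ is balanced, the same computation gives the same main term for $(RA_\tau)_{\bi\bj}$. Thus $\|A_\tau R-RA_\tau\|_\infty=O_k(\delta)$. For $\tau=\emptyset$, the main term is one. As $A_\emptyset R$ and $R$ have the same average entry, this proves the first claim.

Next let $U=\sum_\tau u_\tau A_\tau$ be orthogonal. Fix $\tau$, and assign distinct nodes $v_{ab}$ to the pairs $(a,b)\in\tau$. Let $x$ and $y$ be the unit-norm indicators of the equally large sets
\[
\{\bi:i_a=v_{ab}\text{ for all }(a,b)\in\tau\}\qquad\text{and}\qquad\{\bj:j_b=v_{ab}\text{ for all }(a,b)\in\tau\}.
\]
Then $x^\top A_{\tau'}y$ equals one if $\tau'\supseteq\tau$, and zero otherwise. So $|\sum_{\tau'\supseteq\tau}u_{\tau'}|=|x^\top Uy|\le1$ for every $\tau$. Inclusion--exclusion gives $\sum_\tau|u_\tau|=O_k(1)$. Finally,
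\[
\|URU^\top-R\|_\infty=\|(UR-RU)U^\top\|_\infty\le\Big(\sum_\tau|u_\tau|\Big)^2\max_\tau\|A_\tau R-RA_\tau\|_\infty=O_k(\delta).\qedhere
\]
\end{proof}

\section{Additional Results}
\subsection{Proof of Proposition \ref{prop:pool}}
Consider an initial part of the network with norm product $g$ and $r'$ mixing layers. Let $\Delta$ be the difference of its outputs on the two inputs, so that $\|\Delta\|\le g$. We show by induction that rows $2,\dots,n$ of $\Delta$ have joint norm at most $2r'g/\sqrt n$.

Biases and activations do not increase the norm of any row of $\Delta$. A linear layer of norm $a$ multiplies the contribution of rows $2,\dots,n$ by at most $a$. The first row contributes $\Delta_1(W_0-W_1)/n$ to each other row. This has joint norm at most $2ag/\sqrt n$, and it vanishes if the layer does not mix. This completes the induction. In the final pooling, the first row contributes at most $\gamma/\sqrt n$, and the others at most $2r\gamma/\sqrt n$. \qed

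\subsection{Proof of Proposition \ref{prop:sdp}}
Average the inequality $q(P_g\Xi,P_g\Theta)\ge0$ over $g\in G$. This shows that we may take each column of $\Lambda$ to be constant on the orbits. Then $\Theta\mapsto\Lambda\circ\Theta$ is a linear layer, so it commutes with $S$ and $S_\perp$ for every $S\in\cS$. Moreover, $S$ commutes with the diagonal indicators of the orbits, so $S_{ij}>0$ implies $\Lambda_i=\Lambda_j$.

Let $(H,Z)$ and $(H',Z')$ correspond to the inputs $X$ and $X'$. Biases are annihilated by $I-S$ and by $S_\perp$. So \eqref{eq:sos} and its polarized form give
\begin{align*}
0&\le q(X-SX',Z-SZ')+q(S_\perp X',S_\perp Z')\\
&=\gamma^2c_S(X,X')-c_S(\Phi(X),\Phi(X'))\\
&\qquad-2\sum_{i,j}S_{ij}\big\langle\Lambda_i\circ(Z_i-Z'_j),\ (H_i-H'_j)-(Z_i-Z'_j)\big\rangle.
\end{align*}
Each term of the last sum is nonnegative, because the slopes of $\phi$ lie in $[0,1]$. This proves \eqref{eq:main}. The proofs of Theorems~\ref{thm:exp}(ii) and \ref{thm:spec}(ii) use the certificate only through \eqref{eq:main}. \qed

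\section{Preliminary}
\begin{lemma}\label{lem:avg}
Let $\cA$ be an algebra of real square matrices that contains $I$ and is closed under transposition. Let $\Pi(M)=\int UMU^\top dU$, with respect to the Haar probability measure on the orthogonal matrices in $\cA$. Then $\Pi$ is the orthogonal projection onto the matrices that commute with $\cA$. It is a finite convex combination of the maps $M\mapsto UMU^\top$, and it preserves the semidefinite order.
\end{lemma}
\begin{proof}
Averaging over a compact group is the orthogonal projection onto its fixed points. So the first claim follows if the orthogonal elements span $\cA$. A symmetric element is a combination of its spectral projections $Q\in\cA$, and $I-2Q$ is orthogonal. A skew-symmetric element $A$ is the derivative at zero of the orthogonal matrices $e^{tA}\in\cA$. This proves the first claim. The second holds because the convex hull of a compact set in finite dimension is closed, and the third follows from it.
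\end{proof}

We also use the following standard facts.
\begin{itemize}
\item \emph{Double commutant theorem.} For $\cA$ as in Lemma~\ref{lem:avg}, a matrix that commutes with every matrix commuting with $\cA$ belongs to $\cA$. We apply this to the span of the $P_g$.
\item \emph{Weil's bound} \cite[Theorem 5.41]{LN97}. For an odd prime $n$ and distinct $i_1,\dots,i_t\in\FF_n$ with $t\ge1$, the quadratic character satisfies $|\sum_{v}\chi(\prod_a(v-i_a))|\le(t-1)\sqrt n$.
\item \emph{Semicircle law} \cite[Theorem 2.1.1]{AGZ10}. For a uniformly random sign matrix $X'$, the empirical spectral measure of $X'/\sqrt n$ converges weakly in probability to the density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$. Its second moment is at most one, so its first absolute moment converges in probability to $8/(3\pi)$.
\end{itemize}

\end{document}
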